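# Exact consensus in logarithmically many rounds on regular graphs of fixed degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Rogozin and Gasnikov showed that the optimal first-order consensus method for the limiting spectrum of random $k$-regular graphs has expected squared error of order $(k-1)^{-t}$. We study how far this can be improved by choosing the regular graph, while keeping the gossip matrix $I-A/k$. On $n$ vertices, a counting argument rules out any gain beyond a constant factor until the relative error has order $1/n$, which takes about $\log_{k-1}n$ rounds. We show that a comparable number of rounds can give error zero. For every fixed $k\ge3$ we construct arbitrarily large connected $k$-regular graphs with only $O(\log n)$ distinct eigenvalues. The best earlier examples known to us have order $\log^2 n$. On our graphs, for $n$ large in terms of $k$ and in exact arithmetic, the optimal method returns the exact average after $(1+O(1/\log k))\log_{k-1}n$ rounds. The order is optimal for every $k$, and the leading constant is optimal as $k\to\infty$.

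## 1 Introduction

In the consensus problem, $n$ agents occupy the vertices of a connected undirected graph. Each holds a value, and all of them must learn the average by communicating with their neighbors. First-order methods do this by multiplying repeatedly by one gossip matrix and forming linear combinations of the results.

Nguyen, Rogozin and Gasnikov [11] applied the average-case framework of [12] to this problem. For the Kesten–McKay distribution, the limiting spectrum of random $k$-regular graphs, they derived the optimal method. They proved that its expected error, like that of the Heavy Ball method, is $\Theta((k-1)^{-t})$. Relative error $\varepsilon$ therefore costs about $\log_{k-1}(1/\varepsilon)$ rounds.

Can another graph of the same degree do better? Locality only forces about $\log_{k-1}\min\{n,1/\varepsilon\}$ rounds, and this bound stops growing at $\varepsilon=1/n$. We construct regular graphs on which the complexity stops growing at nearly the same value.

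### 1.1 Finite-time consensus

A first-order method can average every input exactly in $t$ rounds if and only if the gossip matrix has at most $t$ distinct positive eigenvalues; see [7, 8]. Exact consensus thus leads to a question in spectral graph theory: how few distinct eigenvalues can a connected $k$-regular graph on $n$ vertices have?

The diameter gives the lower bound $\log_{k-1}n-O(1)$. On distance-regular graphs, such as hypercubes, the number of rounds equals the diameter [7]. However, there are only finitely many such graphs of each degree $k\ge3$ [1]. For fixed degree, the best examples we know are undirected de Bruijn graphs and their relatives, which have $\Theta(\log^2n)$ distinct eigenvalues [4].

Logarithmically many rounds are known to suffice in other models. These use directed links [5], time-varying graphs [10, 14], or weights that depend on both the agent and the round [7]. None of these schemes is a first-order method for a fixed symmetric gossip matrix.

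### 1.2 Contributions

Throughout, $k\ge3$ is fixed, $n$ is large, and arithmetic is exact. Our graphs are specially constructed, simple and unweighted.

- **Exact Degree Reduction.** Using projective planes, we reduce the degree of a regular graph from $q^2+q+1$ to $2q+2$, for any prime power $q$. A graph with $s$ distinct eigenvalues becomes one with at most $2s+3$.
- **Regular Graphs with Few Eigenvalues.** We obtain $k$-regular graphs with at most $\log_\gamma n$ distinct eigenvalues, for any fixed $1<\gamma<\beta_k$. Here $\beta_k>2^{1/20}$ for all $k$, and $\beta_k=(1-o(1))k/4$ as $k\to\infty$. In particular, there are cubic graphs with at most $20\log_2n$ distinct eigenvalues. The order $n$ can be prescribed up to a factor $1+o(1)$.
- **Analysis of the Optimal Method.** On the same graphs, the optimal relative expected error is at most $(\ln n)^{O(1)}\gamma^{-t}$ at every iteration. The condition number is $O(\ln n\,(\ln\ln n)^4)$.

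The degree reduction combines the classical computation of the spectrum of a subdivision [3] with the labelled vertex replacement of the zig-zag product [13]. That product gives an estimate for the second eigenvalue, whereas we need the whole spectrum. Following eigenvalues through iterated rational maps is the idea of spectral decimation [6]. Vertex replacement has been used to produce spectral gaps in [9, 15].

## 2 Consensus Problem

Let $G$ be a connected graph on $n$ vertices. We give each agent a scalar, since vectors are treated coordinate by coordinate. The input is $x_0\in\mathbb R^n$ and the target is $x_*=\frac1n\mathbf 1\mathbf 1^\top x_0$.

**Definition 1.** A *gossip matrix* on $G$ is a symmetric positive semi-definite matrix $L$ with kernel $\operatorname{span}(\mathbf 1)$ whose off-diagonal entries vanish outside the edges of $G$.

Our lower bound holds for every gossip matrix. Our examples use $L=I-A/k$, where $A$ is the adjacency matrix, as in [11].

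A *first-order method* for $f(x)=\frac12x^\top Lx$ satisfies $x_{t+1}\in x_0+\operatorname{span}\{Lx_0,\dots,Lx_t\}$. We consider methods whose coefficients may depend on the spectrum of $L$ but not on $x_0$. For such a method,
$$x_t-x_*=P_t(L)(x_0-x_*),\qquad \deg P_t\le t,\quad P_t(0)=1.$$
Conversely, every such *residual polynomial* $P_t$ comes from a first-order method.

## 3 Framework for average-case analysis

### 3.1 Expected error

**Assumption 1.** The input is random, with $\mathbb E\,x_0x_0^\top=R^2I$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$. Then $\mathbb E\|x_t-x_*\|^2=R^2\sum_{i\ge2}P_t(\lambda_i)^2$. The *optimal method* minimizes this quantity, and its relative expected error is
$$\mathcal E_t(L)=\min_{\deg P\le t,\ P(0)=1}\ \frac1{n-1}\sum_{i=2}^nP(\lambda_i)^2 .$$
This is the criterion of [11, 12], applied to the spectrum of the finite graph. For $0\le\varepsilon<1$, let $T_\varepsilon(L)$ be the first $t$ with $\mathcal E_t(L)\le\varepsilon$. In particular, $T_0(L)$ is the number of distinct positive eigenvalues.

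### 3.2 Lower bound

The following is the standard locality bound; compare [2, 7]. We use the convention $1/0=\infty$.

**Lemma 1.** *For every gossip matrix on a $k$-regular graph with $n$ vertices and $k\ge3$,*
$$\mathcal E_t(L)\ge\frac1{3(k-1)^t}-\frac1n,\qquad T_\varepsilon(L)\ge\log_{k-1}\min\{n,1/\varepsilon\}-3 .$$

*Proof.* Each row of $P_t(L)$ sums to one and is supported on a ball of radius $t$. Such a ball has at most $\frac{k}{k-2}(k-1)^t\le3(k-1)^t$ vertices. By the Cauchy–Schwarz inequality,
$$1+\sum_{i\ge2}P_t(\lambda_i)^2=\|P_t(L)\|_F^2\ge\frac{n}{3(k-1)^t},$$
which gives the first bound. If $\mathcal E_t(L)\le\varepsilon$, then $6(k-1)^t\ge\min\{n,1/\varepsilon\}$, which gives the second. ∎

## 4 Regular graphs with few eigenvalues

We start from a Hamming graph, which has few eigenvalues but large degree, and reduce the degree repeatedly. Each reduction roughly halves the logarithm of the degree and doubles the number of eigenvalues, so their product is almost preserved. Proofs not given here are in the Supplementary Material.

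### 4.1 Degree reduction

Projective planes are available only for special degrees. To adjust the degree between reductions without doubling the number of eigenvalues, we carry a group action through the construction.

Intermediate graphs may have multiple edges, but have no loops. For a $D$-regular graph we write $\Delta=DI-A$ for its Laplacian. Fix a group $H=(\mathbb Z/2\mathbb Z)^\nu$ whose order $m$ is the least power of two with $m\ge k+2$.

**Definition 2.** An *$H$-graph* is a connected regular multigraph $\Gamma$ with a free action of $H$ on its vertices that preserves the adjacency matrix. For a character $\chi:H\to\{\pm1\}$, the *sector* of $\chi$ consists of the functions with $f(gv)=\chi(g)f(v)$ for all $g$ and $v$. We write $\operatorname{mult}_\chi(\Gamma,\theta)$ for the multiplicity of $\theta$ as an eigenvalue of $\Delta$ on this sector.

The sectors are invariant under $\Delta$, and the whole space is their direct sum.

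A *dart* is a triple $e=(u,v,i)$ with $1\le i\le A_{uv}$. It *leaves* $u$, and its *reverse* is $\bar e=(v,u,i)$. The group acts freely on darts. In an $H$-graph of degree $D$, we can label the darts leaving each vertex bijectively by any given $D$-element set, so that the labels are $H$-invariant. To do so, choose the labels at one vertex of each orbit and transport them.

#### Padding

To *pad* by a nonzero $g\in H$, add the perfect matching $\{v,gv\}$. The result is an $H$-graph whose degree is larger by one. On the sector of $\chi$, the Laplacian changes by
$$\Delta\longmapsto\Delta+(1-\chi(g))I. \tag{1}$$
In particular, it is unchanged on the trivial sector.

#### Plane step

Let $q$ be a prime power and let $\Gamma$ have degree $D=q^2+q+1$. Label the darts invariantly by the points of a projective plane of order $q$.

The new graph $\Gamma'$ is bipartite. One side consists of the darts of $\Gamma$. The other consists of the pairs $(v,\ell)$, where $v$ is a vertex of $\Gamma$ and $\ell$ is a line of the plane. Join $e$ to $(v,\ell)$ if $e$ or $\bar e$ leaves $v$ with a label that lies on $\ell$.

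**Lemma 2.** *Put $b=2q+2$ and $\varphi_b(\theta)=\theta(b-\theta/2)$. The graph $\Gamma'$ is a simple $H$-graph of degree $b$, with $2D|V(\Gamma)|$ vertices and no edge inside an orbit. For every $\chi$ and every $\theta\notin\{b,\ b\pm2\sqrt q\}$,*
$$\operatorname{mult}_\chi(\Gamma',\theta)\le\operatorname{mult}_\chi(\Gamma,\varphi_b(\theta)).$$

The group plays no part in the eigenvalue count. For example, with the trivial group and $q=2$, the step turns $K_8$ into a $6$-regular graph on $112$ vertices with adjacency eigenvalues $0,\pm\sqrt8,\pm\sqrt{20},\pm6$.

#### Cubic step

This operation is needed only for $k\le7$. Let $\Gamma$ have degree $9$, and label its darts invariantly by the points of the affine plane $\mathbb F_3^2$.

For each dart, take a binary tree with a root, two middle vertices and four leaves. Index the leaves by the four directions of the plane, in the same way for all trees. For each vertex $v$ and each line $\ell$, consider the three darts leaving $v$ with labels on $\ell$. Join their three leaves indexed by the direction of $\ell$ in a triangle. Finally, join the roots of $e$ and $\bar e$. Call the result $\Gamma''$.

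**Lemma 3.** *The graph $\Gamma''$ is a simple cubic $H$-graph with $63|V(\Gamma)|$ vertices. There are a rational function $\psi\in\mathbb Q(\theta)$, a polynomial $w$ and a set $Z$, all independent of $\Gamma$, with the following properties.*

1. *The function $\psi$ is nonconstant, has degree at most $9$, and satisfies $\psi(0)=0$.*
2. *The set $Z$ has at most $24$ elements, contains the poles of $\psi$, and does not contain $0$.*
3. *For every $\chi$ and $\theta\notin Z$, $\operatorname{mult}_\chi(\Gamma'',\theta)\le\operatorname{mult}_\chi(\Gamma,\psi(\theta))$.*
4. *Both $w$ and $w\psi$ are polynomials of degree at most $10$. Moreover, $w(0)=1$ and $|w|\le1$ on $[0,6]$.*

### 4.2 Construction

Set $D_0=k$ if $k\ge8$, and $D_0=9$ if $3\le k\le7$. For $j\ge1$, let $q_j$ be the largest prime power with $2q_j+2\le D_{j-1}$, and put
$$b_j=2q_j+2,\qquad D_j=q_j^2+q_j+1 .$$

**Lemma 4.** *We have $b_j>D_{j-1}/2$ and $D_{j-1}^2/16<D_j<D_{j-1}^2/4$. For $k\ge8$, the limit $\beta_k=\lim_jD_j^{1/2^j}$ exists and satisfies*
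$$4\beta_k^{2^j}\le D_j\le16\beta_k^{2^j},\qquad\beta_k>\sqrt2 .$$
*As $k\to\infty$, $\beta_k=(1-o(1))k/4$.*

For $3\le k\le7$, define $\beta_k=\beta_9^{1/10}$, so that $\beta_k>2^{1/20}$.

The *base graph* $\Gamma_*$ has vertex set $\{1,\dots,Q\}^r\times H$, and $H$ acts on the second factor. Two vertices are adjacent when their words differ in exactly one position, whatever their group elements. Its degree is $mr(Q-1)$.

> **Algorithm 1: Construction of the network**
>
> **Input:** $k\ge3$ and integers $J\ge1$, $r,Q\ge2$ with $mr(Q-1)\le D_J$.
>
> **Initialize:** fix a nonzero $g_0\in H$. Pad $\Gamma_*$ repeatedly by $g_0$ to degree $D_J$, obtaining $\Gamma_J$.
>
> 1. For $j=J,\dots,2$, apply the plane step of order $q_j$ to $\Gamma_j$. Pad by $g_0$ to degree $D_{j-1}$, obtaining $\Gamma_{j-1}$.
> 2. Apply the plane step of order $q_1$ to $\Gamma_1$.
> 3. If $k\le7$, pad by $g_0$ to degree $9$ and apply the cubic step.
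> 4. Pad to degree $k$, using distinct elements of $H\setminus\{0,g_0\}$. Return the result $G$.

### 4.3 Spectrum of the graph

Put
$$(\delta,K)=\begin{cases}\Big(2^J,\ m\prod_{j=1}^J2D_j\Big),&k\ge8,\\[4pt]\Big(10\cdot2^J,\ 63m\prod_{j=1}^J2D_j\Big),&3\le k\le7.\end{cases}$$
In both cases, Lemma 4 gives
$$4\beta_k^{\delta}\le D_J\le16\beta_k^{\delta}. \tag{2}$$

Apart from a small exceptional set, the spectrum of $G$ lies in $r+1$ level sets of one rational function.

**Theorem 4.1.** *The graph $G$ is simple, connected and $k$-regular, with $KQ^r$ vertices. There are a set $X$ of positive eigenvalues of $\Delta=kL$, a rational function $\Phi$ and a polynomial $W$ with the following properties.*

1. *$|X|\le4m\delta$ and $\prod_{\xi\in X}\xi\ge1$.*
2. *$\Phi$ is nonconstant, has degree at most $\delta$, and satisfies $\Phi(0)=0$.*
3. *Every eigenvalue $\theta\notin X$ satisfies $\Phi(\theta)=i$ for some $i\in\{0,\dots,r\}$, and its multiplicity is at most $\binom ri(Q-1)^i$.*
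4. *$W$ and $W\Phi$ are polynomials of degree at most $\delta$. Moreover, $W(0)=1$ and $|W(\theta)|\le1$ at every eigenvalue $\theta\notin X$.*

*In particular, $G$ has at most $(r+1+4m)\delta$ distinct eigenvalues.*

### 4.4 Expected errors

A suitable choice of $J$, $r$ and $Q$ gives the main result.

**Theorem 4.2.** *Fix $k\ge3$ and $1<\gamma<\beta_k$. There is a constant $c=c(k,\gamma)$ with the following property. For every sufficiently large $N$, there is a simple connected $k$-regular graph with $n=(1+o(1))N$ vertices such that $L=I-A/k$ satisfies:*

1. *$L$ has at most $\log_\gamma n$ distinct eigenvalues. Hence the optimal method gives $x_t=x_*$ for every input once $t\ge\log_\gamma n$.*
2. *$\mathcal E_t(L)\le(\ln n)^c\,\gamma^{-t}$ for every $t\ge0$.*
3. *$\lambda_n(L)/\lambda_2(L)\le c\ln n\,(\ln\ln n)^4$.*

Combining this theorem with Lemmas 1 and 4 gives the following bounds.

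**Corollary 4.3.** *The graphs of Theorem 4.2 satisfy, simultaneously for all $0\le\varepsilon<1$,*
$$\log_{k-1}\min\{n,1/\varepsilon\}-3\ \le\ T_\varepsilon(L)\ \le\ \log_\gamma\min\{n,1/\varepsilon\}+O_{k,\gamma}(\ln\ln n).$$
*Let $c_k$ be the lower limit of $T_0(I-A/k)/\log_{k-1}n$ over connected $k$-regular graphs as $n\to\infty$. Then*
$$1\le c_k\le\frac{\ln(k-1)}{\ln\beta_k},$$
*and the right-hand side equals $1+(\ln4+o(1))/\ln k$ as $k\to\infty$.*

## 5 Conclusions and Future Work

The complexity $\log_{k-1}(1/\varepsilon)$ found in [11] cannot be reduced by more than an additive constant when $\varepsilon\ge1/n$, whatever the regular graph and its gossip matrix. Below that accuracy, a suitable graph removes the dependence on $\varepsilon$. For every fixed $k\ge3$, the best $k$-regular graphs reach exact consensus in $\Theta(\log n)$ rounds, and the optimal constant $c_k$ tends to one as $k$ grows.

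The result is asymptotic, and we have not studied rounding errors. It remains open whether $c_k=1$ for some fixed $k$. We also do not know whether graphs of fixed degree can have both $O(\log n)$ distinct eigenvalues and a bounded condition number.

---

# Supplementary Material

## A Derivation of the spectrum

For an $H$-graph of degree $D$, let $S$ be the permutation matrix that reverses darts. Let $C$ be the dart–vertex matrix with $C_{ev}=1$ if $e$ leaves $v$, and $0$ otherwise. Both commute with the action of $H$, and
$$S=S^\top,\qquad S^2=I,\qquad C^\top C=DI,\qquad C^\top SC=A. \tag{3}$$

### A.1 Proof of Lemma 2

Since $\Gamma$ has no loops, $e$ and $\bar e$ leave different vertices. Each point lies on $q+1$ lines, so each dart has $2q+2$ distinct neighbors. A pair $(v,\ell)$ is adjacent to $q+1$ darts leaving $v$ and to their $q+1$ reverses. Thus $\Gamma'$ is simple and $b$-regular, and each side has $D|V(\Gamma)|$ vertices.

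Let $H$ act on pairs by $g(v,\ell)=(gv,\ell)$. The action on $\Gamma'$ is free and preserves adjacency. It also preserves both sides, so no edge lies inside an orbit.

Let $B$ be the matrix with $B_{e,(v,\ell)}=1$ if $e$ leaves $v$ with a label on $\ell$, and $0$ otherwise. Two distinct points lie on exactly one line, so
$$BB^\top=qI+CC^\top .$$
The biadjacency matrix of $\Gamma'$ is $M=(I+S)B$.

Take a Laplacian eigenvector of $\Gamma'$ with eigenvalue $\theta$. Denote its values on darts by $f$ and its values on pairs by $h$. With $z=b-\theta$,
$$Mh=zf,\qquad M^\top f=zh .$$
By assumption, $z\ne0$ and $z^2\ne4q$. The second equation shows that $f$ determines $h$. The first shows that $Sf=f$. Put $u=C^\top f$. Then
$$z^2f=MM^\top f=2(I+S)(qI+CC^\top)f=4qf+2(I+S)Cu,$$
so $u$ determines $f$. Multiplying by $C^\top$ and using (3) gives
$$(z^2-4q)u=2(DI+A)u=(4DI-2\Delta)u .$$
Since $4q+4D=b^2$, we obtain
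$$\Delta u=\tfrac12(b^2-z^2)u=\varphi_b(\theta)u .$$

The map $(f,h)\mapsto u$ is injective on the eigenspace and preserves sectors. This proves the multiplicity bound. Finally, $0$ is not an excluded value and $\varphi_b(0)=0$. Summing the bound over $\chi$ shows that $0$ is a simple eigenvalue, so $\Gamma'$ is connected. ∎

### A.2 Proof of Lemma 3

A root is adjacent to two middle vertices and one other root. A middle vertex is adjacent to its root and two leaves. A leaf is adjacent to its middle vertex and lies in one triangle. Thus $\Gamma''$ is simple and cubic, with seven vertices per dart. The action on darts extends to a free action on $\Gamma''$ that preserves adjacency.

Put $z=3-\theta$ and define
$$p_0=z^2-2z-2,\qquad p_1=z^3-z^2-4z+1,\qquad p_2=z^2+z-2,$$
$$\tau_0=\frac{z-2}{p_0},\qquad\tau_1=\frac{(z-2)(z+1)}{p_1},\qquad\tau_2=\frac{z+1}{p_2},$$
$$y=z-\tau_1-\tau_2,\qquad y_0=z-2\tau_0,\qquad\sigma=\frac{y-y_0}9 .$$
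Direct calculation gives
$$\tau_0-\tau_1=\frac{3(z-2)}{p_0p_1},\qquad\tau_0-\tau_2=\frac6{p_0p_2},\qquad(z-2)p_2=p_1+3 .$$
Consequently,
$$\sigma=\frac{p_1+1}{p_0p_1p_2}.$$

Let $Z$ consist of the $\theta$ for which $(z-2)(z+1)p_0p_1p_2(p_1+1)=0$ or $y=\pm1$. The first equation has degree $12$. Each of the other two has degree $6$ after multiplication by $p_1p_2$. Hence $|Z|\le24$. At $z=3$,
$$(p_0,p_1,p_2)=(1,7,10),\qquad y=\tfrac{71}{35},\qquad y_0=1,\qquad\sigma=\tfrac4{35}, \tag{4}$$
so $0\notin Z$.

Take a Laplacian eigenvector of $\Gamma''$ with eigenvalue $\theta\notin Z$. Let $f$ be its restriction to the roots, viewed as a function on darts. At each vertex of $\Gamma$ and each of the seven tree positions, expand the eigenvector in characters of $\mathbb F_3^2$.

In a fixed Fourier mode, the triangle edges multiply a leaf value by $2$ if the character is constant along that leaf's direction, and by $-1$ otherwise. Suppose the two leaves under a middle vertex have multipliers $a$ and $a'$. Their values are $1/(z-a)$ and $1/(z-a')$ times the middle value. The middle value is therefore
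$$\Big(z-\frac1{z-a}-\frac1{z-a'}\Big)^{-1}$$
times the root value. This factor equals $\tau_0$, $\tau_1$ or $\tau_2$ for the pairs $(2,2)$, $(2,-1)$ or $(-1,-1)$, respectively. In particular, $f$ determines the eigenvector.

In the constant mode, the two middle vertices contribute $2\tau_0$. Every other character is constant along exactly one direction, so in its mode they contribute $\tau_1+\tau_2$. The projection onto the constant modes is $\frac19CC^\top$. With $u=C^\top f$, the equations at the roots become
$$(yI-S)f=\sigma Cu .$$
Multiplication by $yI+S$ gives $(y^2-1)f=\sigma(yI+S)Cu$, so $u$ determines $f$. Applying $C^\top$ gives $(y^2-1)u=\sigma(9yI+A)u$. Since $y-9\sigma=y_0$, it follows that $\Delta u=\psi(\theta)u$, where
$$\psi=9-\frac{yy_0-1}{\sigma}=9-\frac{(yp_1p_2)(y_0p_0)-p_0p_1p_2}{p_1+1}.$$

The last numerator is a polynomial of degree $9$, and the denominator has degree $3$. By (4), $\psi(0)=0$. This proves properties 1 and 2. Property 3 and connectedness follow as in Lemma 2.

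Finally, put $w=(z+3)(p_1+1)/48$. It has degree $4$, it equals $1$ at $z=3$, and $w\psi$ is a polynomial of degree $10$. We have $p_1+1=(z-1)(z^2-4)-2$. Its absolute value is at most $8$ on $[-2,3]$ and at most $22$ on $[-3,-2]$. Hence $|w|\le1$ for $|z|\le3$. ∎

### A.3 Proof of Lemma 4

If $D_{j-1}\ge8$, then $q_j\ge3$ and $D_j\ge13$, so the sequence is well defined. Considering powers of two shows that $q_j>(D_{j-1}-2)/4$. Hence $b_j>D_{j-1}/2$, and
$$\frac{D_{j-1}^2}{16}<\Big(q_j+\frac12\Big)^2<D_j<(q_j+1)^2\le\frac{D_{j-1}^2}4 .$$
Thus $(D_j/16)^{1/2^j}$ increases and $(D_j/4)^{1/2^j}$ decreases. Their ratio tends to one, so they have a common limit $\beta_k$. This gives the two-sided bound on $D_j$.

Each $D_j$ is nondecreasing in $D_0$. For $D_0=8$, the sequence begins $8,13,31,183,8011$. Therefore $\beta_k\ge\beta_8>(8011/16)^{1/16}>\sqrt2$.

For any $a>4$, the prime number theorem gives $D_j\ge D_{j-1}^2/a$ whenever $D_{j-1}$ is large enough. For large $k$ this holds at every $j$, so $k/a\le\beta_k\le k/4$. ∎

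### A.4 Proof of Theorem 4.1

The degree, order and connectedness follow from Lemmas 2 and 3. Before step 4 of the algorithm, the graph is simple. If $k\ge8$, it has no edge inside an orbit. If $k\le7$, an edge inside an orbit must come from a padding edge of the $9$-regular graph, and so joins a vertex to its image under $g_0$. In both cases, step 4 creates no multiple edge.

**The base graph.** On the trivial sector, the Laplacian of $\Gamma_*$ is $m$ times that of the Cartesian product of $r$ copies of $K_Q$. Its eigenvalues are $mQi$ for $0\le i\le r$, with multiplicities
$$\mu(i)=\binom ri(Q-1)^i .$$
Set $\mu=0$ outside $\{0,\dots,r\}$. On every other sector the adjacency matrix vanishes, so the Laplacian has a single eigenvalue.

**Composition of the maps.** Fix $\chi$ and follow an eigenvalue of $G$ back to $\Gamma_*$, using (1) and Lemmas 2 and 3. Padding contributes a translation, each plane step a quadratic map, and the cubic step a map of degree at most $9$. Their composition $\Phi_\chi$ is nonconstant and has degree at most $\delta$. We obtain
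$$\operatorname{mult}_\chi(G,\theta)\le\operatorname{mult}_\chi(\Gamma_*,\Phi_\chi(\theta)), \tag{5}$$
unless an excluded value is met on the way.

A nonconstant rational function of degree $a$ takes each value at most $a$ times. For $k\ge8$, the number of $\theta$ that meet an excluded value is therefore at most $\sum_{j=1}^J3\cdot2^{j-1}\le3\delta$. For $k\le7$, it is at most $24+27(2^J-1)\le3\delta$. In particular, each nontrivial sector of $G$ has at most $4\delta$ distinct eigenvalues.

For the trivial character, denoted by $1$, all translations vanish. Put $\Phi=\Phi_1/(mQ)$. Then
$$mQ\,\Phi=\begin{cases}\varphi_{b_J}\circ\dots\circ\varphi_{b_1},&k\ge8,\\ \varphi_{b_J}\circ\dots\circ\varphi_{b_1}\circ\psi,&k\le7.\end{cases}$$
Thus $\Phi$ has rational coefficients and satisfies property 2.

**The exceptional set.** Let $X$ consist of all eigenvalues on nontrivial sectors, together with the eigenvalues $\theta$ on the trivial sector that are poles of $\Phi$ or satisfy $\operatorname{mult}_1(G,\theta)>\mu(\Phi(\theta))$. Property 3 holds by definition. By (5),
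$$|X|\le4(m-1)\delta+3\delta\le4m\delta .$$
Since $G$ is connected and $\mu(\Phi(0))=1$, we have $0\notin X$.

The matrix $\Delta$ has integer entries, and each sector is defined by rational equations. Hence the eigenvalues are algebraic integers, and algebraic conjugates have equal multiplicities in each sector. Since $\Phi$ has rational coefficients and $\mu$ is supported on integers, $X$ is closed under algebraic conjugation. The product of its elements is therefore a positive integer. This proves property 1.

**The polynomial $W$.** For $k\ge8$, take $W=1$. For $k\le7$, take $W=w^{2^J}$. Then $W\Phi$ is a linear combination of the polynomials $(w\psi)^iw^{2^J-i}$, $0\le i\le2^J$, each of degree at most $\delta$. An eigenvalue outside $X$ belongs to the trivial sector, which step 4 does not change. It is therefore a Laplacian eigenvalue of a cubic graph and lies in $[0,6]$, where $|W|\le1$.

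Finally, each of the $r+1$ equations $\Phi(\theta)=i$ has at most $\delta$ solutions. Together with the bound on $|X|$, this gives the number of distinct eigenvalues. ∎

## B Convergence rates

We prove Theorem 4.2. Implied constants depend only on $k$ and $\gamma$, and $N$ is sufficiently large.

### B.1 Choice of parameters

Write $\gamma=\beta_k^{1-3\eta}$ with $0<\eta<1/3$. Let $J$ be the least index with $D_J\ge(\ln N)^{1/\eta}$, and put $D=D_J$. Lemma 4 gives $D<(\ln N)^{2/\eta}$ and $\ln D_j=O(2^j)$. Together with (2), this yields
$$\delta=\Theta(\ln\ln N),\qquad\ln K=O(\delta),\qquad\gamma^\delta\le D^{1-3\eta}. \tag{6}$$

Choose
$$r=\Big\lceil\frac{\ln N}{\ln(D/\ln N)}\Big\rceil,\qquad Q=\big\lceil(N/K)^{1/r}\big\rceil .$$
Then $r=\Theta(\ln N/\ln\ln N)$ and
$$\frac1r\ln\frac NK=\ln\frac D{\ln N}+O(\delta/r).$$
Consequently,
$$Q=(1+o(1))\frac D{\ln N},\qquad mr(Q-1)\le D,\qquad\frac Qr\ge\frac D{(\ln N)^2}\ge D^{1-2\eta}. \tag{7}$$
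Thus Algorithm 1 applies. Since $r/Q\to0$, the order $n=KQ^r$ of its output satisfies
$$N\le n\le N\Big(\frac Q{Q-1}\Big)^r=(1+o(1))N .$$

### B.2 Exact termination

As $r\to\infty$ and $m$ is fixed, (6) and (7) give
$$\gamma^{(r+1+4m)\delta}\le D^{(1-3\eta)(r+1+4m)}\le D^{(1-2\eta)r}\le Q^r\le n .$$
By Theorem 4.1, $L$ has at most $\log_\gamma n$ distinct eigenvalues. The product of $1-\lambda/\lambda'$ over its distinct positive eigenvalues $\lambda'$ is a residual polynomial with zero error on every input. This proves statement 1.

### B.3 Error before termination

For $0\le a\le r$, define
$$F_a(\theta)=\prod_{\xi\in X}\Big(1-\frac\theta\xi\Big)\prod_{i=r-a+1}^{r}\left[W(\theta)\Big(1-\frac{\Phi(\theta)}i\Big)\right].$$
By Theorem 4.1, $F_a(k\lambda)$ is a residual polynomial of degree at most $(a+4m)\delta$. The polynomial $F_a$ vanishes on $X$ and at all other eigenvalues with $\Phi(\theta)>r-a$.

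At each remaining eigenvalue, every factor in the second product has absolute value at most one. All eigenvalues of $\Delta$ lie in $[0,2k]$, and $\prod_{\xi\in X}\xi\ge1$. Hence $|F_a(\theta)|\le(2k)^{4m\delta}$.

Counted with multiplicity, the remaining eigenvalues number at most
$$\delta\sum_{i\le r-a}\binom ri(Q-1)^i\le\delta\binom raQ^{r-a}\le\delta\,Q^r\Big(\frac rQ\Big)^a .$$
The first inequality holds because the sum counts the words that agree with a fixed word in at least $a$ positions. Since $Q^r\le n-1$ and $Q/r\ge\gamma^\delta$,
$$\mathcal E_t(L)\le\delta\,(2k)^{8m\delta}\gamma^{-a\delta}\qquad\text{for }t\ge(a+4m)\delta .$$

If $4m\delta\le t<(r+1+4m)\delta$, take $a=\lfloor t/\delta\rfloor-4m$. Then $a\delta\ge t-(4m+1)\delta$, and so
$$\mathcal E_t(L)\le e^{O(\delta)}\gamma^{-t}.$$
For smaller $t$, the same bound follows from $\mathcal E_t(L)\le1$. For larger $t$, the error is zero. By (6), $e^{O(\delta)}=(\ln n)^{O(1)}$, which proves statement 2.

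### B.4 Condition number

Let $\rho(\Gamma)$ be the smallest positive Laplacian eigenvalue of a connected graph. Padding adds a positive semi-definite matrix, so it does not decrease $\rho$. Since $\rho(\Gamma_*)=mQ$, (7) gives $\rho(\Gamma_J)/D_J\ge1/\ln N$.

In a plane step, all excluded values are at least $b/2$. An eigenvalue $0<\theta<b/2$ of $\Gamma'$ therefore gives an eigenvalue $0<\varphi_b(\theta)\le b\theta$ of $\Gamma$. Hence
$$\rho(\Gamma')\ge\min\{b/2,\ \rho(\Gamma)/b\}.$$
Let $\Gamma_0$ be the result of the last plane step after padding to degree $D_0$. By Lemma 4, for $1\le j\le J$,
$$\frac{\rho(\Gamma_{j-1})}{D_{j-1}}\ge\min\Big\{\frac14,\ \frac1{16}\cdot\frac{\rho(\Gamma_j)}{D_j}\Big\}.$$
It follows that $\rho(\Gamma_0)\ge16^{-J}/\ln N$.

For $k\ge8$, we have $G=\Gamma_0$. For $k\le7$, every sufficiently small $\theta>0$ lies outside $Z$ and satisfies $0<|\psi(\theta)|=O(\theta)$. By Lemma 3, the cubic step therefore decreases $\rho$ by at most a constant factor.

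Finally, $\lambda_n(L)\le2$, $\lambda_2(L)=\rho(G)/k$, and $16^J\le\delta^4=O((\ln\ln n)^4)$. This proves statement 3 and completes the proof of Theorem 4.2. ∎
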